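# Mendelian Randomization when Almost All Instruments are Invalid: A Sharp Threshold and the Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic instruments often affect the outcome directly. Li (2017) bounded the error of a hierarchical Bayes estimator of the causal effect without assuming a valid majority or independence between instrument strength and pleiotropy. We compute that error exactly and find that neither it nor the bound need tend to zero. We then determine the best possible error under spike-and-slab pleiotropy, where each invalid instrument has its own unknown slab with a bounded density. With $n$ observations and $J$ instruments, we find the number $s^*$ of valid instruments required for consistency, including its leading constant. For large $J$ this constant is given by the Hörmander–Bernhardsson extremal problem. With $s$ valid instruments, $s$ above the threshold, and a non-vanishing fraction of invalid ones, the minimax error has order
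$$\frac1{\sqrt{ns}}+\frac{J}{ns\log\{e+J^2/(ns)\}}.$$
It is attained without knowing $s$, the slabs or the error covariance.

## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating genetic variants as instruments. A variant is valid if it (i) affects the exposure, (ii) is unrelated to the confounders, and (iii) has no other path to the outcome. Pleiotropy makes (iii) doubtful for most variants. This paper asks how many variants must satisfy it, and how accurately the effect can then be estimated.

Our starting point is Theorem 3.2 of Li (2017), an error bound for the posterior mode under a Gaussian prior on the pleiotropic effects. It needs neither a valid majority nor the InSIDE assumption, which says that instrument strength is independent of the direct effect. The bound is described there as having order $J/n$. Section 3.1 shows that it is in general of constant order.

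Other works relax (iii) in different ways. Bowden et al. (2015) and Kolesár et al. (2015) use InSIDE or a similar orthogonality condition. Kang et al. (2016) and Bowden et al. (2016) use a valid majority. Hartwig et al. (2017), Guo et al. (2018) and Windmeijer et al. (2021) need only a plurality, so that two valid instruments can identify the effect. Guo (2023) gives confidence intervals that tolerate selection errors under majority and plurality conditions.

The closest estimation guarantees are due to Lin et al. (2024) and Burman et al. (2026). The first allows many weak instruments, but requires the invalid effects to be separated from zero. The second proves a central limit theorem for a kernel mode, with $J$ and the separation held fixed. Continuously distributed pleiotropy destroys separation once $J\gg\sqrt n$, because of order $J/\sqrt n$ invalid effects can then lie within one standard error of zero.

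In the related problem of estimating a null mean, Cai and Jin (2010) obtain optimal rates under Fourier decay of the non-null distribution. Kotekal and Gao (2024) do so for arbitrary shifts of a minority of the observations. Neither class covers arbitrary bounded slabs with a vanishing fraction of nulls.

Our results have three main features.

1. The error bound requires no majority, InSIDE, separation or smoothness condition. The instruments may be correlated, and $J$ may be proportional to $n$.
2. The required number of valid instruments is determined up to a factor $1+o(1)$, for every growth rate of $J\le n/2$. Across this threshold the minimax error falls from a constant to $O(n^{-1/2})$.
3. Above the threshold, the error bound has a matching lower bound, including the logarithm.

Section 2 sets up the model. Section 3 states the results and defines the estimator. Section 4 treats summary data, and Section 5 discusses limitations. The proofs are in the Appendix.

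## 2 Model set-up

### 2.1 Notation

Let $P_Z$ be the projection onto the columns of $Z$, let $P_Z^\perp=I-P_Z$, and let $\Lambda_{\min}$ denote the smallest eigenvalue. Write $f^+,f^-\ge0$ for positive and negative parts, and $\mathcal S$ for the real Schwartz functions. The Fourier transform is $\mathcal Ff(t)=\int f(x)e^{-itx}dx$, and its support is the spectrum of $f$.

Let $\phi$ be the standard normal density. For a function $k$ and $w\ge0$, put
$$k(y;w)=\int k(y+\sqrt w z)\phi(z)\,dz,\qquad \bar k=k*\phi=k(\cdot\,;1).$$
The bar also denotes convolution of a measure with $\phi$. Finally, $\ell(y)=(1+y^2)^{-1}$.

### 2.2 Model specification

We observe instruments $Z\in\mathbb R^{n\times J}$, an exposure $D\in\mathbb R^n$ and an outcome $Y\in\mathbb R^n$. As in Li (2017),
$$D=Z\gamma+v,\qquad Y=\beta D+Z\alpha+\epsilon. \tag{1}$$
Here $\beta$ is the causal effect, $\gamma$ contains the instrument strengths, and $\alpha$ contains the pleiotropic effects. The pairs $(v_i,\epsilon_i)$ are i.i.d. and centered, with variances $\sigma_v^2,\sigma_\epsilon^2$ and unknown correlation. We condition on $Z$, which has full column rank, and set
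$$\hat\gamma=(Z^TZ)^{-1}Z^TD,\qquad \hat\Omega=(Z^TZ)^{-1}Z^TY,\qquad \hat D=Z\hat\gamma .$$

Replacing $(\beta,\alpha,\epsilon)$ by $(\beta+t,\alpha-t\gamma,\epsilon-tv)$ leaves the data unchanged. An error bound can therefore tend to zero only under some condition on $\alpha$.

## 3 Handling pleiotropy: hierarchical models

### 3.1 Gaussian prior: the exact error

Given a prior mean $\mu$, a positive definite prior covariance $\Gamma$ and a working variance $\sigma_\eta^2$, let $\hat\beta^{\mu}$ be the $b$-coordinate of the minimizer of
$$\|Y-\hat Db-Za\|_2^2+\sigma_\eta^2(a-\mu)^T\Gamma^{-1}(a-\mu).$$
Let $c^*$ be the largest eigenvalue of $Z^TP_{\hat D}Z(Z^TZ+\sigma_\eta^2\Gamma^{-1})^{-1}$. For $\Gamma=\tau^2I$, Li's Theorem 3.2 bounds $|\hat\beta^\mu-\beta|$ by
$$\frac{c^*\sigma_\eta^2\|\hat\gamma\|_2\|\alpha-\mu\|_2}{\tau^2(1-c^*)\hat D^T\hat D} \tag{2}$$
plus two noise terms. Li's Corollary 3.5 treats a diagonal $\Gamma$ built from given validity indicators. Both bounds can be replaced by an identity, with no further assumptions.

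**Proposition 3.1.** *Let $\hat\gamma\ne0$ and $W=\{\Gamma+\sigma_\eta^2(Z^TZ)^{-1}\}^{-1}$. Then*
$$\hat\beta^\mu-\beta=\frac{\hat\gamma^TW\{\alpha-\mu+(Z^TZ)^{-1}Z^T\epsilon\}}{\hat\gamma^TW\hat\gamma},\qquad 1-c^*=\frac{\sigma_\eta^2\hat\gamma^TW\hat\gamma}{\hat D^T\hat D}.$$

If $\Gamma=\tau^2I$, then $W\preceq\tau^{-2}I$. For fixed $\tau,\sigma_\eta$ and a well-conditioned design, it follows that $1-c^*=O(1/n)$ and that (2) is at least $c^*\|\alpha-\mu\|_2/\|\hat\gamma\|_2$. This does not decrease with $n$.

The error itself need not vanish either. Take $Z^TZ=nI$ and $o(J)$ valid instruments. As in Li's simulations, let $\gamma_j\in[0.1,0.3]$, and let each invalid effect be $0.2\gamma_j$ plus an independent uniform variable on $[\mu_j-0.2,\mu_j+0.2]$. Then $\hat\beta^\mu-\beta\to0.2$ in probability as $n,J\to\infty$.

### 3.2 A spike with arbitrary bounded slabs

#### 3.2.1 Theoretical guarantees

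Fix constants $K\ge1$, $0<\sigma\le K$ and $B>0$.

**Assumption 3.2.** We have $J\le n/2$, $\Lambda_{\min}(Z^TZ/n)\ge1/K$, $|\beta|\le K$ and $1/K\le|\gamma_j|\le K$. The errors are bivariate normal, with $\sigma_v,\sigma_\epsilon\le K$ and $\sigma_\epsilon^2[(Z^TZ/n)^{-1}]_{jj}\le\sigma^2$ for every $j$.

**Assumption 3.3.** There is an unknown set $V$ with $\alpha_j=0$ for $j\in V$. The other $\alpha_j$ are independent of each other and of the errors, and each has a density bounded by $B$.

These densities may differ across instruments and may depend arbitrarily on $Z$, $\gamma$, $\beta$ and $V$. Assumption 3.3 includes Li's mixture prior with an exact spike. It also includes the distributions of $\alpha$ in all of Li's simulations, with $B=2.5$. Our bounds are uniform, so random hyperparameters and shared latent factors are covered whenever the assumption holds conditionally on them.

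Put
$$\lambda=\frac{\sigma BJ}{\sqrt n},\qquad L=\frac12\log n,\qquad \rho=\frac\lambda L .$$
Thus $\lambda$ bounds the expected number of invalid effects in an interval of length $\sigma/\sqrt n$. We let $J$ depend on $n$ and suppose that $\rho\to\rho_\infty\in[0,\infty]$, as always holds along subsequences.

The threshold involves two constants. The first is
$$\mathsf H=\inf\{\|f\|_1: f\in L^1(\mathbb R)\text{ is continuous, has spectrum in }[-1,1],\ f(0)=1\}.$$
It equals $\pi/\mathscr C=5.8077\ldots$, where $\mathscr C=0.5409288219\ldots$ is the constant of Hörmander and Bernhardsson (1993); see Bondarenko et al. (2025). The second is defined for $0<r<\infty$ by
$$\kappa(r)=\inf_{k\in\mathcal S,\ \bar k(0)>0}\frac{1+rQ(k)}{\bar k(0)},\qquad Q(k)=\big\|(\overline{e^k-1})^+\big\|_1+\|\bar k^-\|_1 . \tag{3}$$
Define
$$s^*=\begin{cases}L/\log(1/\rho),&\rho_\infty=0,\\ \kappa(\rho_\infty)L,&0<\rho_\infty<\infty,\\ \mathsf H\lambda/\sqrt{\log\rho},&\rho_\infty=\infty,\end{cases}\qquad r_n(s)=\frac1{\sqrt{ns}}+\frac{J}{ns\log\{e+J^2/(ns)\}}.$$

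For an integer $0\le s\le J$, let $\mathcal P(s)$ consist of the models satisfying both assumptions with $|V|\ge s$. For a fixed $\delta\in(0,1/2)$, the minimax error is
$$\mathcal R_n(s)=\inf\Big\{r:\ \sup_{P\in\mathcal P(s)}P(|\hat\beta-\beta|>r)\le\delta\ \text{ for some estimator }\hat\beta\Big\}.$$

**Theorem 3.4.** *Fix $\zeta\in(0,1)$. There are $c,C>0$, depending only on $K,\sigma,B,\rho_\infty,\zeta,\delta$, such that the following hold for all large $n$.*

*(a) The estimator $\hat\beta$ of Section 3.2.2, which does not use $|V|$, satisfies*
$$P\{|\hat\beta-\beta|\le C\,r_n(|V|)\}\ge1-\delta$$
*whenever Assumptions 3.2 and 3.3 hold and $|V|\ge(1+\zeta)s^*$.*

*(b) If $s\le(1-\zeta)s^*$, then $\mathcal R_n(s)\ge c$.*

*(c) If $(1+\zeta)s^*\le s\le(1-\zeta)J$, then $c\,r_n(s)\le\mathcal R_n(s)\le C\,r_n(s)$.*

*The lower bounds remain true when $Z^TZ=nI$ and $\gamma$ is any given, known vector allowed by Assumption 3.2.*

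Substituting in the definitions gives the following consequences.

**Corollary 3.5.** *Let $J\asymp n^a$.*

*(i) If $a<1/2$, a fixed number $s$ of valid instruments permits root-$n$ estimation when $s>1/(1-2a)$. It permits no uniformly consistent estimation when $s<1/(1-2a)$. In particular, two valid instruments suffice for $a<1/4$ and do not suffice for $a>1/4$.*

*(ii) If $a=1/2$, then $s^*\sim\log n/(2\log\log n)$. If $a>1/2$, then*
$$s^*\sim\frac{\mathsf H\,\sigma BJ}{\sqrt{(a-1/2)\,n\log n}}.$$

*(iii) In the range of Theorem 3.4(c), the rate $(ns)^{-1/2}$ of an oracle who knows $V$ is attainable if and only if $J^2=O(ns)$.*

The term due to pleiotropy in $r_n(s)$ is smaller than the order $J/n$ sought in Li (2017) by a factor $s\log\{e+J^2/(ns)\}$. For example, take $J=n^{3/4}$. Of order $n^{1/4}/\sqrt{\log n}$ valid instruments are then necessary and sufficient for consistency, and $n^{1/2}$ of them give the oracle rate. Both are vanishing fractions of $J$, and in both cases $\hat\beta^\mu$ can be inconsistent.

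The density bound also matters when most instruments are valid. If a fixed fraction below one half is invalid and the shifts are arbitrary, the rate of Kotekal and Gao (2024) corresponds to an error of order $(n\log J)^{-1/2}$ for equal strengths. Under Assumption 3.3 the error is of order $(nJ)^{-1/2}$, for any fixed positive valid fraction.

#### 3.2.2 The estimator

For each candidate effect $b$, we estimate how many residual effects are exactly zero, and we maximize this estimate. The same principle underlies the mode estimator of Hartwig et al. (2017) and the mixture method of Qi and Chatterjee (2019). Deconvolution kernels were used to measure an atom at a known location by van Es et al. (2008). The sharp threshold comes from the choice of kernel.

**Lemma 3.6.** *For $0<r<\infty$ we have $0<\kappa(r)<\infty$. For every $\eta\in(0,1)$ there exist:*

*(i) $f\in\mathcal S$ with spectrum in $[-1,1]$, $f(0)=1$, $\|f\|_1\le(1+\eta)\mathsf H$ and $f(x)\le1-c_\eta\min(1,x^2)$, where $c_\eta>0$;*

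*(ii) a real function $h$, decaying faster than every power, with $\|h\|_\infty\le(1+\eta)/\mathsf H$ and $\mathcal Fh=1$ on $[-1,1]$.*

From now on $\eta=\zeta/100$, and $f,h$ are as in the lemma. For $T\ge1$ define
$$F_T(y)=\frac1{2\pi}\int\mathcal Ff(t)\,e^{T^2t^2/2+iTty}\,dt,\qquad\text{so that}\quad\overline{F_T}(y)=f(Ty).$$
The scaled residuals and their estimated sampling variances are
$$R_j(b)=\frac{\sqrt n(\hat\Omega_j-b\hat\gamma_j)}\sigma,\qquad \hat q_j(b)=\frac{[(Z^TZ/n)^{-1}]_{jj}}{\sigma^2}\cdot\frac{\|P_Z^\perp(Y-bD)\|_2^2}{n-J}.$$
With $\hat w_j(b)=\{1-\hat q_j(b)\}^+$, put
$$S_k(b,b')=\sum_{j=1}^Jk\big(R_j(b);\hat w_j(b')\big).$$
The constants $A_0,A\ge1$ below are fixed in Appendix A.4. Ties are broken by taking the smallest maximizer.

**Step 1.** Let $\tilde\beta$ maximize the following function of $b\in[-K,K]$.

- If $\rho_\infty=0$, use $\#\{j:|R_j(b)|\le A_0\}$.
- If $0<\rho_\infty<\infty$, use $S_k(b,b)$, where $k$ attains $\kappa(\rho_\infty)$ in (3) within a factor $1+\eta$.
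- If $\rho_\infty=\infty$, use $S_{F_T}(b,b)$ with $T^2=(1-\eta)\log\rho$.

**Step 2.** Set
$$\hat N=\sum_j\ell(R_j(\tilde\beta)),\qquad \hat T^2=\max\Big\{1,\Big\lfloor(1-\eta)\log\frac{\lambda^2}{\lambda+\hat N}\Big\rfloor\Big\}.$$
Let $\hat\beta$ maximize $S_{F_{\hat T}}(b,\tilde\beta)$ over $|b-\tilde\beta|\le A\sigma/\sqrt n$.

Both steps are one-dimensional searches.

## 4 Estimation with summary data

Suppose that, given $\alpha$, two independent studies report $\hat\gamma\sim N(\gamma,\Sigma_\gamma)$ and $\hat\Omega\sim N(\beta\gamma+\alpha,\Sigma_\Omega)$. Assume that both covariance matrices have known diagonals and operator norm $O(1/n)$. Use
$$\hat q_j(b)=n(\Sigma_{\Omega,jj}+b^2\Sigma_{\gamma,jj})/\sigma^2,$$
where $\sigma$ is a constant such that $\hat q_j(\beta)\le1$ for all $j$. Keep Assumption 3.3 and the bounds on $J,\beta,\gamma$.

The proof of Theorem 3.4(a) uses the sampling model only through (F1)–(F3) in Appendix A.3. These facts hold here, so the same error bound applies. The off-diagonal covariances need not be known.

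## 5 Discussion

Li's bound holds for each fixed $\alpha$, but it does not give consistency. Theorem 3.4 gives consistency at the optimal rate, with the probability also taken over the slabs. Some such structure is unavoidable by Section 2.2. Part (b) shows that bounded slabs cannot replace valid instruments altogether.

We have assumed Gaussian errors, individually strong instruments, and known bounds $K,\sigma,B$. Our theorem therefore does not subsume results for weak instruments or for arbitrary fixed shifts. The threshold is asymptotic, and its logarithmic factors may make convergence slow. Finite-sample tuning and confidence intervals are not studied here.

## Appendix A: Proofs of the theorem and lemmas

Constants $c,C$ may change from line to line and depend only on the quantities listed in Theorem 3.4. All $O_P$ and $o_P$ statements are uniform over the models and the nonrandom kernels under consideration.

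### A.1 Proof of Proposition 3.1

Let $G=Z^TZ$. Up to a constant, the first term of the objective is $(\hat\Omega-b\hat\gamma-a)^TG(\hat\Omega-b\hat\gamma-a)$. The Woodbury identity gives
$$G-G(G+\sigma_\eta^2\Gamma^{-1})^{-1}G=\sigma_\eta^2W.$$
Minimizing over $a$ therefore leaves the generalized least squares criterion
$$\sigma_\eta^2(\hat\Omega-b\hat\gamma-\mu)^TW(\hat\Omega-b\hat\gamma-\mu).$$
Since $\hat\Omega=\beta\hat\gamma+\alpha+G^{-1}Z^T\epsilon$, the first identity follows.

The matrix defining $c^*$ has rank one and trace $\hat\gamma^TG(G+\sigma_\eta^2\Gamma^{-1})^{-1}G\hat\gamma/(\hat\gamma^TG\hat\gamma)$. The Woodbury identity now gives the second claim. ∎

### A.2 Proof of Lemma 3.6

For $p,q>0$, define
$$\mathrm{kl}(p,q)=p\log(p/q)-p+q=\max_{z\in\mathbb R}\{pz-q(e^z-1)\}.$$
This function is homogeneous of degree one, and $\mathrm{kl}(p+t,q+t)$ is nonincreasing in $t\ge0$. Moreover,
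$$(\sqrt p-\sqrt q)^2\le\mathrm{kl}(p,q)\le(p-q)^2/q. \tag{4}$$
Take $q=r\bar\phi$ and $p=u\phi+q$ with $u>0$. Since $\phi\le1$, every $k\in\mathcal S$ satisfies
$$u\bar k(0)-rQ(k)\le\int\{pk-q(e^k-1)\}\le\frac{u^2}r\int\frac{\phi^2}{\bar\phi}.$$
The right side is at most 1 for small $u$, so $\kappa(r)\ge u>0$. Finiteness is immediate.

Let $\psi$ be the square of the Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. Then $\psi\in\mathcal S$ has spectrum in $[-1,1]$, $\psi(0)=1$, and $0\le\psi(x)\le1-c\min(1,x^2)$.

For (i), put $t=\eta/3$. Choose $f_0$ in the definition of $\mathsf H$ with $\|f_0\|_1\le(1+t)\mathsf H$. Take its real part, translate a maximum point of its modulus to zero, and divide by the value there. We may thus assume that $f_0$ is real and $|f_0|\le f_0(0)=1$. All its derivatives are bounded. Hence
$$f(x)=f_0\Big(\frac x{1+t}\Big)\psi\Big(\frac{tx}{1+t}\Big)$$
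has the required properties.

For (ii), evaluation at zero has norm $1/\mathsf H$ on the real integrable functions with spectrum in $[-1,1]$. By the Hahn–Banach theorem, there is $h_0$ with $\|h_0\|_\infty\le1/\mathsf H$ and $\int h_0g=g(0)$ for all such $g$. Put
$$h(x)=(1+\eta)h_0((1+\eta)x)\psi(\eta x).$$
For $|t|\le1$, the function $y\mapsto\psi(\eta y/(1+\eta))e^{-ity/(1+\eta)}$ has spectrum in $[-1,1]$. Applying the identity to its real and imaginary parts gives $\mathcal Fh(t)=1$. ∎

### A.3 Fluctuations of the criterion

In A.3 and A.4, write $s=|V|$, $\omega=\sigma/\sqrt n$ and $b=\beta+\omega x$. Put
$$a_j=\alpha_j/\omega,\qquad e=(\hat\Omega-\beta\hat\gamma-\alpha)/\omega,\qquad u=\hat\gamma-\gamma,\qquad e(b)=e-xu .$$
Then
$$R_j(b)=a_j+e_j-x\hat\gamma_j=a_j-x\gamma_j+e_j(b).$$
Let $w_j(b)=\{1-\operatorname{Var}e_j(b)\}^+$ and $w_j=w_j(\beta)=1-\operatorname{Var}e_j$. The following facts hold for $|b|,|b'|\le2K$.

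**(F1)** The $a_j$, $j\notin V$, are independent of each other and of the errors, and have densities at most $\lambda/J$.

**(F2)** The vectors $e(b)$ and $\sqrt n\,u$ are centered Gaussian with covariance at most $CI$. In particular, the event $\mathcal E=\{\max_j|u_j|\le1/(2K)\}$ has probability $1-o(1)$.

**(F3)** We have $|w_j(b)-w_j(b')|\le C|b-b'|$ and $\sup_{j,b}|\hat w_j(b)-w_j(b)|=O_P(n^{-1/2})$.

For (F2), use $e(b)=(Z^TZ)^{-1}Z^T\{\epsilon-(b-\beta)v\}/\omega$. For (F3), note that $\hat q_j(b)$ is a quadratic form, with bounded coefficients, in one $2\times2$ sample covariance matrix on $n-J\ge n/2$ degrees of freedom. All pathwise inequalities below are on $\mathcal E$.

Define
$$\|k\|_*=\max_{0\le i\le3}\sup_y\frac{|k^{(i)}(y)|}{\ell(y)},\qquad \Xi=\|k\|_*\sqrt{s+\lambda}.$$
We have $\ell(y+t)\le2(1+t^2)\ell(y)$. Thus, for $w\in[0,1]$ and $i\le3$,
$$|\partial_y^ik(y;w)|\le4\|k\|_*\ell(y),\qquad \partial_wk(y;w)=\tfrac12\partial_y^2k(y;w). \tag{5}$$
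Two integrations by parts in the definition of $F_T$ give
$$\|F_T\|_*\le CT^5e^{T^2/2}. \tag{6}$$

We use three standard inequalities. For a Gaussian vector with covariance at most $CI$, the Poincaré inequality gives $\operatorname{Var}G\le C\,\mathbb E\|\nabla G\|_2^2$. If $G$ is $M$-Lipschitz, Gaussian concentration gives $P(G-\mathbb EG>t)\le e^{-t^2/(2CM^2)}$. On any interval of length at least one,
$$\sup g^2\le2\int(g^2+g'^2). \tag{7}$$

Let $m(x)=\sum_j\mathbb E\bar k(a_j-x\gamma_j)$. Write $S_k^V$ and $S_k^{V^c}$ for the parts of $S_k$ summed over $V$ and its complement.

**Lemma A.1.** *(i) We have $S_k(\beta,\beta)=m(0)+O_P(\Xi)$. For fixed $A$,*
$$\sup_{|x|,|x'|\le2A}\big|\partial_xS_k(\beta+\omega x,\beta+\omega x')-m'(x)\big|=O_P(\Xi).$$

*(ii) We have $\sup_{|b|\le K}\big|S_k^V(b,b)-\sum_{j\in V}\bar k(-x\gamma_j)\big|=O_P(\Xi)$.*

*(iii) If $\lambda\ge cL$ and $\|k\|_*\le C$, then*
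$$\sup_{|b|\le K}S_k^{V^c}(b,b)\le L+\log\lambda+\lambda\big\|(\overline{e^k-1})^+\big\|_1+O_P(\Xi).$$

*Proof.* (i) The function $U(x)=\sum_jk(a_j+e_j-x\gamma_j;w_j)$ has mean $m(x)$. For $i=0,1,2$, decompose the variance of $U^{(i)}(x)$ by conditioning on $\alpha$. Bound the conditional variance by the Poincaré inequality, and the variance of the conditional mean by independence. By (5) and (F1),
$$\operatorname{Var}U^{(i)}(x)\le C\|k\|_*^2\sum_j\mathbb E\{\ell(a_j+e_j-x\gamma_j)^2+\ell(a_j-x\gamma_j)^2\}\le C\Xi^2 .$$
Hence $U(0)-m(0)=O_P(\Xi)$, and (7) gives $\sup_{|x|\le2A}|U'-m'|=O_P(\Xi)$.

Now replace $\gamma_j$ by $\hat\gamma_j$ and $w_j$ by $\hat w_j(\beta+\omega x')$. By (5) and (F3), this changes $U$ and $U'$, uniformly in the stated range, by at most
$$C\|k\|_*\sum_j\{|u_j|+O_P(n^{-1/2})\}\,\ell(a_j+e_j)=O_P\big(\|k\|_*(s+\lambda)/\sqrt n\big).$$
This is $O_P(\Xi)$ because $s+\lambda\le Cn$.

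(ii) Let $U_V$ be the part of $U$ summed over $V$. For $i=0,1$, the Poincaré inequality gives
$$\int_{\mathbb R}\operatorname{Var}U_V^{(i)}(x)\,dx\le C\|k\|_*^2\sum_{j\in V}\mathbb E\int\ell(e_j-x\gamma_j)^2dx\le C\|k\|_*^2s .$$
By (7), $\sup_{\mathbb R}|U_V-\mathbb EU_V|=O_P(\Xi)$.

For $g$ between $\gamma_j$ and $\hat\gamma_j$, we have $(1+|x|)\ell(e_j-xg)\le C(1+|e_j|)$. Also $|\hat w_j(b)-w_j|\le(1+|x|)O_P(n^{-1/2})$. Therefore
$$\sup_{|b|\le K}|S_k^V(b,b)-U_V(x)|\le C\|k\|_*\sum_{j\in V}(1+|e_j|)\{|u_j|+O_P(n^{-1/2})\}=O_P(\Xi).$$

(iii) Take a grid of $[-K,K]$ with mesh $\omega/\sqrt\lambda$. It has at most $Ce^L\sqrt\lambda$ points. By (F1) and $e^\ell-1\le2\ell$,
$$\mathbb E\exp\Big\{\sum_{j\notin V}\ell(R_j(b))\Big\}\le e^{2\pi\lambda}.$$
With probability $1-o(1)$, the sum in the exponent is therefore at most $C\lambda$ on the whole grid. By (5) and (F3), moving $b$ to the nearest grid point and replacing $\hat w_j(\cdot)$ by $w_j(\cdot)$ costs $O_P(\|k\|_*\sqrt\lambda)$.

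It remains to bound $S^\circ(b)=\sum_{j\notin V}k(R_j(b);w_j(b))$ on the grid. Put
$$G(b)=\sum_{j\notin V}\mathbb E\big[\exp\{k(R_j(b);w_j(b))\}-1\ \big|\ \text{errors}\big].$$
Conditional independence gives $\mathbb Ee^{S^\circ(b)-G(b)}\le1$. With probability at least $1-C\lambda^{-1/2}$, we thus have $S^\circ\le G+L+\log\lambda$ on the grid.

By Jensen's inequality, $e^{k(y;w)}-1\le(e^k-1)(y;w)$. Since $\operatorname{Var}e_j(b)+w_j(b)\ge1$, the mean of the $j$th term of $G(b)$ is at most $\mathbb E\,\overline{(e^k-1)}(a_j+N_j)$. Here $N_j$ is a possibly degenerate normal variable independent of $a_j$. By (F1),
$$\mathbb EG(b)\le\lambda\big\|(\overline{e^k-1})^+\big\|_1 .$$
Finally, $G(b)$ is a function of $e(b)$ whose partial derivatives are bounded by
$$(\lambda/J)e^{\|k\|_\infty}\|k'\|_1\le C\|k\|_*/\sqrt n .$$
It is therefore $C\|k\|_*$-Lipschitz. Gaussian concentration bounds the maximum of $G-\mathbb EG$ on the grid by $O_P(\|k\|_*\sqrt L)=O_P(\Xi)$. ∎

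### A.4 Proof of Theorem 3.4(a)

**The first step.** We show that $A$ can be chosen so that, for large $n$,
$$P(|\tilde\beta-\beta|\le A\omega)\ge1-\delta/2. \tag{8}$$

*Case $\rho_\infty=0$.* Take $A_0^2=4/(\eta\delta)$ and $A=4KA_0$. By Markov's inequality, with probability at least $1-\delta/4$, at most $\eta s$ valid instruments have $|e_j|>A_0$. The count at $\beta$ is then at least $(1-\eta)s$. At any $|x|>A$, at most $\eta s$ valid instruments are counted.

Cover $[-K,K]$ by $Ce^L$ intervals of length $\omega$. Given errors in $\mathcal E$, each invalid instrument is counted somewhere in a given interval with probability at most $C\lambda/J$, independently of the others. Let $N_0=\lceil(1+\zeta/2)s^*\rceil$. The probability that some interval receives at least $N_0$ invalid instruments is at most
$$Ce^L(C\lambda/N_0)^{N_0}\le Ce^L\{C\rho\log(1/\rho)\}^{(1+\zeta/2)s^*}=e^{-(\zeta/2-o(1))L}.$$
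Outside these events, the count at every $|x|>A$ is less than $\eta s+(1+\zeta/2)s^*\le(1-\eta)s$. This proves (8).

In the other two cases, we use Lemma A.1 and the bound $m(0)\ge s\bar k(0)-\lambda\|\bar k^-\|_1$. Uniformly over $|b|\le K$ with $|x|>A$, they give
$$S_k(\beta,\beta)-S_k(b,b)\ge s\Big\{\bar k(0)-\sup_{|y|>A/K}\bar k(y)\Big\}-L-\log\lambda-\lambda Q(k)-O_P(\Xi). \tag{9}$$

*Case $0<\rho_\infty<\infty$.* Here $k$ is fixed, $\lambda\asymp L$ and $s\ge cL$. Choose $A$ so that the supremum in (9) is at most $\eta\bar k(0)$. The right side of (9) is at least
$$\bar k(0)\{(1-\eta)s-(1+\eta)s^*\}-o_P(s),$$
which is positive with probability tending to one.

*Case $\rho_\infty=\infty$.* Rescaling a kernel by a positive constant does not change the maximizer. We may therefore apply (9) to $k=\theta F_T$, with $\theta=\rho^{-1+\eta/4}$. By (6), $\|F_T\|_*\le C\rho^{1/2-\eta/4}$, so $\|k\|_*\le C\rho^{-1/2}$. Using $e^k-1\le k+k^2$, we obtain
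$$\lambda Q(k)\le\lambda\|\bar k\|_1+C\lambda\|k\|_*^2\le\theta\lambda\|f\|_1/T+CL .$$
Choose $A$ so that $f(y)\le\eta$ for $|y|>A/K$. After division by $\theta$, the right side of (9) is at least
$$(1-\eta)s-\frac{1+\eta}{\sqrt{1-\eta}}\,s^*-C\lambda\rho^{-\eta/4}-O_P\big(\rho^{1/2-\eta/4}\sqrt{s+\lambda}\big).$$
Since $s\ge c\lambda/T$ and $\rho\le\lambda$, the last two terms are $O_P(sT\rho^{-\eta/4})=o_P(s)$. This proves (8) in the last case.

**The second step.** On the event in (8), $\beta$ lies in the search interval, and $\hat x=(\hat\beta-\beta)/\omega$ satisfies $|\hat x|\le2A$. This proves the theorem when $s$ is at most a constant $s_0$. Assume $s>s_0$, with $s_0$ chosen below.

On the same event, $\hat N\asymp\sum_j\ell(a_j+e_j)$. This sum has mean at most $s+\pi\lambda$. By Cauchy–Schwarz it is at least $s^2/\sum_{j\in V}(1+e_j^2)$, whose denominator has mean at most $2s$. Put $\Theta=\lambda^2/(\lambda+s)$. Outside a further event of probability $\delta/4$, $\hat T^2$ is therefore one of the boundedly many positive integers $T^2$ with
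$$|T^2-(1-\eta)\log(e+\Theta)|\le C. \tag{10}$$
By a union bound, it suffices to treat each such nonrandom $T$. Take $k=F_T$. We claim that
$$\lambda\|f\|_1/T\le(1-2\eta)s,\qquad \Xi\le C\min\{\sqrt s+\lambda,\ s^{1-\eta/16}\}. \tag{11}$$

The first inequality is immediate if $s\ge2\lambda\|f\|_1$. This covers $\rho_\infty=0$, where $s^*/\lambda\to\infty$. Otherwise $\Theta\asymp\lambda\to\infty$ and $T^2\sim(1-\eta)\log\lambda$. The inequality then follows from $\mathsf H\lambda/\sqrt{\log\lambda}\le s^*\le s/(1+\zeta)$.

For the second inequality, note that $\Theta\le1$ implies $\lambda\le2s$, and hence $\Xi\le C\sqrt s$. If $\Theta>1$, then (6) and (10) give $\Xi\le C\lambda\Theta^{-\eta/4}$. This proves the bound $C(\sqrt s+\lambda)$, and also the other bound when $\lambda\le s^{3/4}$. When $\lambda>s^{3/4}$, we have $\Theta\ge\sqrt s/2$ and $\lambda\le CsT\le Cs\Theta^{\eta/8}$. So (11) holds in all cases.

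Next,
$$m(0)-m(x)=\sum_{j\in V}\{1-f(-Tx\gamma_j)\}+\sum_{j\notin V}\mathbb E\{f(Ta_j)-f(Ta_j-Tx\gamma_j)\}.$$
By (F1), the second sum is at least $-\lambda(\|f^-\|_1+\|f^+\|_1)/T=-\lambda\|f\|_1/T$. It is also at least $-K\|f'\|_1\lambda|x|$. Choose $A_1$ so that $f(y)\le\eta$ for $|y|\ge A_1/K$. Then (11) and Lemma 3.6(i) yield
$$m(0)-m(x)\ge\begin{cases}\eta s,&T|x|\ge A_1,\\ csT^2x^2-C\lambda|x|,&T|x|<A_1.\end{cases} \tag{12}$$

On the other hand, $S_k(\hat\beta,\tilde\beta)\ge S_k(\beta,\tilde\beta)$. Integrating the derivative bound in Lemma A.1(i) gives
$$m(0)-m(\hat x)\le C\Xi|\hat x|,$$
with a total failure probability below $\delta/8$ if $C$ is large. By (11), a large enough $s_0$ excludes the first case of (12). The second case gives
$$|\hat x|\le C(\sqrt s+\lambda)/(sT^2).$$

Finally, $T^2\ge c\log(e+\Theta)\ge c\log(e+\lambda^2/s)$. Indeed, $\Theta\ge\lambda^2/(2s)$ if $\lambda\le s$, and $\Theta\ge\lambda/2$ otherwise. Multiplying by $\omega$ gives $|\hat\beta-\beta|\le Cr_n(s)$. ∎

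### A.5 Proof of Theorem 3.4(b)

**A submodel.** Fix $\gamma$ and $Z$ with $Z^TZ=nI$. Let $\sigma_0=(1-\eta)\sigma$ and $b_0=\eta\sigma$. Take independent $v_i\sim N(0,1)$ and $\epsilon_i'\sim N(0,\sigma_0^2)$, and set $\epsilon=\epsilon'-\beta v$. Assumption 3.2 holds for $0\le\beta\le b_0$.

Now $Y=Z(\beta\gamma+\alpha)+\epsilon'$ is independent of $D$, whose law is fixed. A sufficient statistic is
$$X_j=\sqrt n\,\hat\Omega_j/\sigma_0=\mu_j+N(0,1),\qquad j=1,\dots,J,$$
with independent noise. For a valid instrument, $\mu_j=t_j(\beta):=\sqrt n\beta\gamma_j/\sigma_0$. For an invalid one, $\mu_j$ may have any density bounded by $(1-\eta)\lambda/J$.

**Reduction to likelihood ratios.** We use the truncated second moment method (see Ingster and Suslina, 2003). Let $N=\lfloor e^{(1-\eta)L}\rfloor$. For $i=1,\dots,N$, let $\beta_i=ib_0/N$ and $t_{ij}=t_j(\beta_i)$. Then
$$|t_{ij}|\le C\sqrt n,\qquad |t_{ij}-t_{i'j}|\ge c|i-i'|n^{\eta/2}. \tag{13}$$
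We construct laws $P_i$ that are, up to probability $o(1)$, mixtures of members of $\mathcal P(s)$ with effect $\beta_i$. We also construct a reference law $P_0$ such that $\mathcal L_i=dP_i/dP_0$ satisfies
$$\max_{i\ne i'}\mathbb E_0\mathcal L_i\mathcal L_{i'}\le1+o(1),\qquad \max_iP_i\{\log\mathcal L_i>(1-2\eta)L\}\to0. \tag{14}$$

To see that this suffices, average $\mathcal L_i1\{\log\mathcal L_i\le(1-2\eta)L\}$ over the first third of the indices. Under $P_0$, the average has mean $1-o(1)$ and second moment at most $1+o(1)+Ce^{-\eta L}$. The discarded part has mean $o(1)$. Hence the average of these $P_i$ is at total variation distance $o(1)$ from $P_0$. The same holds for the last third.

The effects in the two groups differ by at least $b_0/3$. An estimator with accuracy $b_0/7$ and failure probability $\delta<1/2$ would distinguish the two averages, which is impossible. Thus $\mathcal R_n(s)\ge b_0/7$.

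**Case $\rho_\infty=0$.** Let $M=J/\lambda\asymp\sqrt n$. Under $P_0$, let the $\mu_j$ be i.i.d. $N(0,M^2)$, and let $q$ be the density of $X_j$. Under $P_i$, choose a uniformly random set $V$ of size $s$ and reset $\mu_j=t_{ij}$ on $V$. The slab density is at most $\lambda/(\sqrt{2\pi}J)$, as required.

Put $z_{ij}=\phi(X_j-t_{ij})/q(X_j)$. A Gaussian integral and $|t_{ij}|\le CM$ give
$$\mathbb E_0z_{ij}=1,\qquad \mathbb E_0z_{ij}z_{i'j}\le CM\exp\{-(t_{ij}-t_{i'j})^2/4\}.$$
The last quantity is at most 1 for $i\ne i'$ and large $n$. Since $\mathcal L_i$ is the average of $\prod_{j\in V}z_{ij}$ over sets of size $s$, the first part of (14) follows.

For $s=0$ the second part is trivial. Otherwise, Maclaurin's inequality gives $\mathcal L_i\le(J^{-1}\sum_jz_{ij})^s$. Also
$$\mathbb E_iJ^{-1}\sum_jz_{ij}\le1+Cs/\lambda\le C/\rho .$$
By Markov's inequality, with probability $1-O(\rho^\eta)$,
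$$\log\mathcal L_i\le s(1+\eta)\log(1/\rho)\le(1+\eta)(1-\zeta)L .$$
This proves (14).

**A construction for $\rho_\infty>0$.** Put $s'=(1-\zeta/2)s^*$. Then $s'\to\infty$ and $s'\le C\lambda=o(J)$. We will choose nonnegative functions $g_0,g_1$ such that, for every $p>0$,
$$g_0,g_1\le(1-3\eta)\lambda,\qquad g_0+g_1\le C_p\lambda(1+|y|)^{-p},\qquad \int g_0=s'+\int g_1 . \tag{15}$$
The function $g_0$ imitates an atom of mass $s'$ lying on top of $g_1$.

Let $g_*(y)=\eta\lambda\,\ell(y/M)$, with $M$ determined by $\int g_*+N\int g_0=J$. Since $N\lambda=o(J)$, we have $M\sim J/(\pi\eta\lambda)\asymp\sqrt n$. Under $P_0$, let the $\mu_j$ be independent with densities
$$J^{-1}\Big\{g_*(y)+\sum_{i=1}^Ng_0(y-t_{ij})\Big\}.$$
Under $P_i$, replace the $i$th copy of $g_0$ by $s'\delta_{t_{ij}}+g_1(y-t_{ij})$, where $\delta_t$ is a point mass. Declare $j$ valid when the atom is drawn.

Then $|V|$ is binomial with mean $s'$, so $P_i(|V|\ge s)\to1$. At any point, all copies other than the nearest contribute $o(\lambda)$, by (13) and (15). The slab densities are therefore at most $\{1-2\eta+o(1)\}\lambda/J$, which is allowed.

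Put $d=s'\phi+\bar g_1-\bar g_0$. The densities of $X_j-t_{ij}$ under $P_0$ and $P_i$ have the forms
$$\frac{\bar g_0+r_{ij}}J\quad\text{and}\quad\frac{\bar g_0+d+r_{ij}}J,\qquad\text{where}\quad c_1\lambda\,\ell(y/M)\le r_{ij}(y)\le C\lambda . \tag{16}$$
The lower bound comes from $g_*$, and $c_1>0$ does not depend on the choice of $g_0,g_1$. By (13), (15) and (16), for $i\ne i'$ and every $p$,
$$\log\mathbb E_0\mathcal L_i\mathcal L_{i'}\le\max_j\int\frac{|d(y)\,d(y+t_{ij}-t_{i'j})|}{r_{ij}(y)}\,dy\le C_p\lambda n^{-p\eta/2}.$$
Taking $p$ large proves the first part of (14). It remains to choose $g_0,g_1$ and prove the second part.

**Case $\rho_\infty=\infty$.** We match low frequencies, as in Cai and Jin (2010) and Kotekal and Gao (2024). Let $T^2=\log\rho$, and take
$$g_0(y)=s'T\,h^+(Ty),\qquad g_1(y)=s'T\,h^-(Ty).$$
Lemma 3.6(ii) gives (15), because $s'T\|h\|_\infty\le(1-\zeta/2)(1+\eta)\lambda$ and $\int h=1$.

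The transform $\mathcal Fd(t)=s'\{1-\mathcal Fh(t/T)\}e^{-t^2/2}$ vanishes on $[-T,T]$. Both $\mathcal Fh$ and its derivative are bounded. Hence (16) and Plancherel's theorem give
$$\log\mathbb E_i\mathcal L_i\le\frac C\lambda\int(1+y^2)d(y)^2dy\le\frac{Cs'^2Te^{-T^2}}\lambda\le\frac{CL}T=o(L).$$
Markov's inequality proves the second part of (14).

**Case $0<\rho_\infty<\infty$.** We obtain a least favorable pair by convex duality, in the spirit of Goldenshluger et al. (2015). Write $\kappa=\kappa(\rho_\infty)$. For measurable $G_0,G_1$ with values in $[0,\rho_\infty]$ and for $k\in\mathcal S$, put
$$\Phi(G,k)=\kappa\bar k(0)+\int G_1\bar k-\int G_0\,\overline{(e^k-1)}.$$
By (3), $\min_G\Phi(G,k)=\kappa\bar k(0)-\rho_\infty Q(k)\le1$ for every $k$.

The minimax theorem of Fan (1953) allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Here the pairs $G$ form a weak-* compact convex set. The function $\Phi$ is affine and weak-* continuous in $G$, and concave in $k$. So there is a pair $G$ such that, with $p=\kappa\phi+\bar G_1$ and $q=\bar G_0$,
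$$\int\{pk-q(e^k-1)\}\le1\qquad\text{for all }k\in\mathcal S .$$
This forces $G_0\ne0$. Thus $p$ and $q$ are smooth, bounded and positive.

Let $\chi_R(y)=\chi(y/R)$, where $\chi$ is smooth and compactly supported, with $0\le\chi\le\chi(0)=1$. Take $k=\chi_R\log(p/q)$. By concavity, the integrand above is at least $\chi_R\,\mathrm{kl}(p,q)$. Fatou's lemma gives $\int\mathrm{kl}(p,q)\le1$, and (4) then gives $p-q\in L^2$.

We next truncate the pair. Start from $\chi_RG_0$ and $\chi_RG_1$, and add to one of them a nonnegative multiple of the indicator of a long interval. This gives compactly supported $G_0^R,G_1^R$ with $\int G_0^R=\kappa+\int G_1^R$. The added function can be taken to have supremum and $L^2$ norm at most $1/R$.

Define $p_R,q_R$ from this pair. They converge pointwise to $p,q$. For bounded $g$,
$$\|\overline{\chi_Rg}-\chi_R\bar g\|_2\le\|g\|_\infty\|\chi_R'\|_2=O(R^{-1/2}).$$
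Applying this to $g=G_1-G_0$, for which $\bar g\in L^2$, shows that $p_R-q_R\to p-q$ in $L^2$. Let $c_0=c_1\rho_\infty/4$. Generalized dominated convergence, with dominating functions $(p_R-q_R)^2/c_0$, gives
$$\int\mathrm{kl}(p_R+c_0,q_R+c_0)\to\int\mathrm{kl}(p+c_0,q+c_0)\le1 .$$

Fix $R\ge1/(\eta\rho_\infty)$ so that the left side is at most $1+\eta$. Put $g_0=(1-\zeta/2)LG_0^R$ and $g_1=(1-\zeta/2)LG_1^R$. These satisfy (15) for large $n$.

On $|y|\le M$, (16) gives $r_{ij}\ge c_0L$. On $|y|>M$, the integral of $d^2/r_{ij}$ is $o(1)$. By the homogeneity and monotonicity of $\mathrm{kl}$,
$$\mathbb E_i\log\mathcal L_i=\frac1J\sum_j\int\mathrm{kl}(\bar g_0+d+r_{ij},\,\bar g_0+r_{ij})\le(1-\zeta/2)(1+\eta)L+o(1).$$
Both numerators in (16) are at least $r_{ij}$, so the absolute value of their log ratio is at most $|d|/r_{ij}$. Consequently,
$$\operatorname{Var}_i\log\mathcal L_i\le C\lambda\max_j\int d^2/r_{ij}^2=O(L).$$
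Chebyshev's inequality proves the second part of (14). ∎

### A.6 Proof of Theorem 3.4(c)

The upper bound follows from part (a), since $r_n$ is decreasing. For the lower bound we use the submodel of A.5. It suffices to find mixtures with effects $0$ and $\beta_1$ whose total variation distance is at most $1/2-\delta$. This gives $\mathcal R_n(s)\ge\beta_1/3$.

First fix a set $V$ of size $s$, and give the invalid $\mu_j$ the same admissible law under both hypotheses. The Kullback–Leibler divergence is at most $Cns\beta_1^2$. Hence $\mathcal R_n(s)\ge c/\sqrt{ns}$. This finishes the proof if $\lambda^2\le s$.

Suppose that $\lambda^2>s$. Then $\lambda>1$, and the definition of $s^*$ gives $s\ge cL/\log L\to\infty$. We match moments by duality, following Lepski et al. (1999). For a small constant $c_2>0$, put
$$m=\lceil\log(e+\lambda^2/s)\rceil,\qquad M=\frac{\sqrt m}4,\qquad s'=(1+\zeta)s,\qquad \beta_1=\frac{c_2\lambda}{sm\sqrt n}.$$
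The constants $C$ below do not depend on $c_2$.

We have $\lambda\le Csm$. This is clear if $\lambda\le s$. Otherwise $m\ge\log(e+\lambda)$, while $s\ge s^*\ge c\lambda/\sqrt{\log(e+\lambda)}$. For small $c_2$, the points $t_j=t_j(\beta_1)$ therefore satisfy $|t_j|\le M/2$.

Every polynomial $P$ of degree at most $m$ satisfies
$$\sup_{|y|\le1/2}|P'(y)|\le Cm^2\int_{-1}^1|P| .$$
Indeed, $P(\cos\vartheta)\sin\vartheta$ is a trigonometric polynomial of degree at most $m+1$, whose coefficients are bounded by $\int_{-1}^1|P|$. It and its derivative are thus bounded by $Cm^2\int_{-1}^1|P|$. The claim follows because $|\sin\vartheta|\ge\sqrt3/2$ on the relevant range. After rescaling,
$$s'|P(t_j)-P(0)|\le Cs'|t_j|\frac{m^2}{M^2}\int_{-M}^M|P|\le Cc_2\lambda\int_{-M}^M|P| .$$

By the Hahn–Banach theorem, there is a function $H_j$ supported on $[-M,M]$, with $|H_j|\le Cc_2\lambda$, such that the signed measure
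$$\nu_j=s'(\delta_{t_j}-\delta_0)-H_j(y)\,dy$$
has vanishing moments of orders $0,\dots,m$. In particular $\int H_j^+=\int H_j^-=o(J)$.

Under the two hypotheses, draw the $\mu_j$ independently from
$$J^{-1}(s'\delta_0+H_j^++g_j)\qquad\text{and}\qquad J^{-1}(s'\delta_{t_j}+H_j^-+g_j),$$
respectively. Here $g_j$ is any function with values in $[0,c_2\lambda]$ that makes the total mass one. It exists because $J-s'\ge\zeta^2J$. The slab densities are at most $Cc_2\lambda/(\zeta^2J)$, which is allowed for small $c_2$. At least $s$ atoms are drawn with probability $1-o(1)$.

For $l>m$, we have $|\int y^ld\nu_j|\le Cc_2\lambda M^{l+1}$. Therefore
$$\int\frac{\bar\nu_j^2}\phi=\iint e^{yz}d\nu_j(y)d\nu_j(z)=\sum_{l>m}\frac{(\int y^ld\nu_j)^2}{l!}\le Cc_2^2\lambda^2m\sum_{l>m}\Big(\frac e{16}\Big)^l\le Cc_2^2\lambda^2e^{-m}.$$
The last expression is at most $Cc_2^2s$.

Under the first hypothesis, the density of $X_j$ is at least $s'\phi/J$. The two densities differ by $\bar\nu_j/J$. Their chi-square divergence is thus at most $Cc_2^2/J$, and that of the product laws is at most $e^{Cc_2^2}-1$. Taking $c_2$ small gives $\mathcal R_n(s)\ge c\lambda/(sm\sqrt n)$. Together with the first bound, this gives $\mathcal R_n(s)\ge cr_n(s)$. ∎
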